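# Constant-Distortion Tree Embeddings for Uncertain Graphs with Small Failure Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the metric formed by the two-terminal failure probabilities of an undirected graph with independent edges. We prove that any $N$ nodes whose pairwise failure probabilities are at most $c/(\log N\log\log N)$, for a small constant $c$, embed into a random dominating tree with constant expected distortion. The previous bound was $O(\log N)$. In an arbitrary $n$-node uncertain graph, the same holds after truncating the probabilities at $c/(\log^2 n\log\log n)$.

## 1 Introduction

An uncertain graph models a network in which each link exists independently with a given probability. The natural measure of proximity between two nodes is the probability that they are connected. Ceccarello et al. [7] introduced $k$-median and $k$-center clustering under this measure, and Han [16] improved their approximation ratios. One of Han's algorithms observes that $-\ln\Pr[u\sim v]$ is a metric and then runs an algorithm designed for arbitrary metrics. This raises a basic question: how special are the metrics that uncertain graphs produce?

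For deterministic connectivity, the answer is classical. One tree represents the minimum cut values of all pairs [12], and one cactus represents all global minimum cuts [8]. We know of no comparable theorem for the failure probabilities $d(u,v)=\Pr[u\not\sim v]$. The best available tree embedding is the one for general metrics, with expected distortion $O(\log n)$ [9].

There are two obstacles. First, a failure probability depends on exponentially many cuts. Even when the nodes of interest are reliably connected, the rest of the graph may be large and unreliable, so the minimum cuts need not dominate. Second, good random partitions at every scale do not suffice. They lose the logarithm of the aspect ratio (see [1]), and series-parallel graphs have such partitions but require distortion $\Omega(\log n)$ [15].

**Contributions.** Call a set of at most $N$ nodes *reliable* if its pairwise failure probabilities are at most $\delta_N=c_0/(\ln N\ln\ln N)$. Here $N\ge16$, and $c_0$ is a small absolute constant. Nothing is assumed about the other nodes or about individual edges.

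(1) For the partition problem:

We prove a new correlation inequality and deduce a Helly-type theorem. Within a reliable set, the probability that a node fails to reach a subset is determined by two members of that subset, up to a small additive error. It follows that reliable sets have random partitions with constant padding.

(2) For the embedding problem:

We prove that every reliable set embeds into a random dominating tree with constant distortion. Consequently, every $n$-node uncertain graph can be replaced by a random *uncertain tree* that never understates a failure probability and overstates it by a constant factor in expectation, once probabilities are truncated at $\delta_n/\ln n$. No truncation is needed when the whole node set is reliable. We give sampling algorithms with and without a connectivity oracle.

We do not know whether the restriction to small failure probabilities can be removed.

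## 2 Preliminaries

### 2.1 Problem Definitions

Let $G=(V,E)$ be undirected, with $|V|=n$. Each edge $e$ exists independently with probability $p(e)$. For node sets $A,B$, let $F(A,B)$ be the probability that no node of $A$ is connected to a node of $B$. Put $d(u,v)=F(u,v)$. We contract all edges with $p(e)=1$, so $d$ is a metric. We write $A+u$ for $A\cup\{u\}$, $B(x,\rho)$ for a closed ball, and
$$(y|z)_x=\tfrac12\big(d(x,y)+d(x,z)-d(y,z)\big).$$

Let $(X,d)$ be a finite metric space. A *chain* is a sequence of points. Its *steps* are its consecutive pairs, and its length is the sum of their distances. A *tree over* $C\subseteq X$ is a tree whose nodes are labelled by points of $X$, with a designated node labelled $x$ for each $x\in C$. The length of an edge is the distance between its labels, so the tree distance always satisfies $d_T\ge d$.

**Definition.** The *partition problem* asks, for each $\Delta>0$, for a random partition $P$ of $X$ into cells of diameter at most $\Delta$ such that
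$$\Pr[B(x,\rho)\not\subseteq P(x)]\le\beta\rho/\Delta\quad\text{for all }x,\rho.\tag{PAD}$$
If these exist, $X$ is *$\beta$-decomposable*, and so are its subsets. The *embedding problem* asks for a random tree over $X$ such that
$$\mathbb E\,d_T(u,v)\le L\,d(u,v)\quad\text{for all }u,v.\tag{TREE}$$
We call $L$ the *distortion*.

### 2.2 Known Inequalities

Let $C_u$ be the node set of the component of $u$. Let $K_S$ be the set of existing edges in the components that meet $S$.

**Fact A** (van den Berg, Häggström and Kahn [4]). Let $S,S'$ be disjoint node sets. Conditioned on $S\not\sim S'$, any two events determined by $(K_S,K_{S'})$, each increasing in $K_S$ and decreasing in $K_{S'}$, are positively correlated.

**Fact B** (the Kozma–Nitzan inequality). For every node $u$, nonempty set $A$ and nondecreasing set function $\Phi\ge0$,
$$\mathbb E[\Phi(C_u);\,u\sim A]\ge\Pr[u\sim A]\,\min_{a\in A}\mathbb E\,\Phi(C_a).$$

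Fact B was conjectured in [19] and proved in 2026. It follows from [6, Theorem 1] and Harris's inequality; see also [13, Theorem 2].

**Lemma 1.** In every uncertain graph,
$$(y|z)_x\,(y'|z)_x\le d(x,z)\,F(x,\{y,y'\})\le 2\,d(x,z)\,(y|y')_x .$$

*Proof.* Assume $x\notin\{y,y',z\}$, as the claim is otherwise trivial. The quantity $2(y|z)_x$ equals $2\Pr[x\not\sim y,\ y\sim z]$ plus the probability that $x,y,z$ are pairwise disconnected. Hence $(y|z)_x\le F(x,\{y,z\})\le2(y|z)_x$. Fact A, conditioned on $x\not\sim z$, gives the van den Berg–Kahn inequality [5]:
$$F(x,\{y,z\})\,F(x,\{y',z\})\le d(x,z)\,F(x,\{y,y',z\}).$$
The lemma follows. ∎

## 3 Solving the Partition Problem

### 3.1 A Helly-Type Theorem

Our first tool is a probabilistic counterpart of the three-way submodular inequality used in the study of near-minimum cuts [3]. Other inequalities for a few terminals appear in [11].

**Theorem 2.** Let $Z$ be the disjoint union of nonempty sets $Z_1,\dots,Z_m$, where $m\ge3$, and let $u\notin Z$. Then
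$$\prod_{i=1}^m F(Z_i+u,\,Z\setminus Z_i)\le F(u,Z)^{m-2}\prod_{i=1}^m F\big(Z_i,\,(Z\setminus Z_i)+u\big).$$

The next lemma bounds the effect of discarding part of a target set.

**Lemma 3.** Let $S,O$ be disjoint nonempty sets avoiding $u$, with $F(a,O)\le R$ for all $a\in S$. Then
$$F(u,O)-F(u,O\cup S)\le R\,\frac{F(S+u,O)}{F(S,O)}.$$

*Proof.* Contract $O$ to a node $o$, and put $q=F(S,O)$. The function
$$\Psi(C)=\mathbf 1[o\notin C]+(R/q)\,\mathbf 1[C\cap S=\emptyset]$$
is nonincreasing, and $\mathbb E\,\Psi(C_a)\le R$ for every $a\in S+o$. Fact B, applied to a constant minus $\Psi$, gives $\mathbb E[\Psi(C_u);\,u\sim S+o]\le R$. The left side equals
$$F(u,O)-F(u,O\cup S)+(R/q)\big(q-F(S+u,O)\big).$$
Rearranging proves the lemma. ∎

**Theorem 4.** Let $Z$ be nonempty, $u\notin Z$, and $\operatorname{diam}(Z+u)\le R\le1$. For every integer $m\ge3$, there are $a,b\in Z$ with
$$F(u,\{a,b\})\le F(u,Z)+2mR^{2-2/m}\ln|Z|+mR^{4/3}.$$

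*Proof.* While $|Z|\ge m$, split $Z$ into $m$ nearly equal parts. By Theorem 2, the ratios $F(Z_i+u,Z\setminus Z_i)/F(Z_i,Z\setminus Z_i)$ have product at most $R^{m-2}$. One of them is therefore at most $R^{1-2/m}$. By Lemma 3, discarding that part raises $F(u,Z)$ by at most $R^{2-2/m}$.

Each round discards at least a $1/(2m)$ fraction, so there are at most $2m\ln|Z|$ rounds. At most $m$ further rounds, with three parts each, leave at most two nodes. ∎

**Corollary 5.** Let $u$, $o$ and $Z\neq\emptyset$ lie in a reliable set of diameter at most $R\le\delta_N$. If $(o|a)_u\ge R/32$ for all $a\in Z$, then $F(u,Z)\ge2^{-11}R$.

*Proof.* By Lemma 1, $F(u,\{a,b\})\ge(a|o)_u(b|o)_u/R\ge2^{-10}R$ for all $a,b\in Z$. Take $m=\lceil\ln(1/\delta_N)\rceil$ in Theorem 4. The error is at most $R\,(2e^2m\,\delta_N\ln N+m\,\delta_N^{1/3})$. This is below $2^{-11}R$ when $c_0$ is small enough. ∎

### 3.2 A Partition Algorithm

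The following algorithm splits a subset $S$ of a reliable set, with $\operatorname{diam}S\le R\le\delta_N$, into cells of diameter at most $R/2$. We write $[x]_0^1$ for $x$ clipped to $[0,1]$.

> **Algorithm 1: Halve$(S,R)$**
>
> 1. Put $r=2^{-13}R$ and fix $o\in S$. Split $S$ into layers according to $d(o,\cdot)$, using a uniformly shifted grid of width $R/32$.
> 2. In each layer $W=\{a_1,a_2,\dots\}$, put $A_j=\{a_1,\dots,a_j\}$. Let $\psi_1\equiv R$, and let $\psi_j(v)=F(v,A_{j-1})-F(v,A_j)$ for $j\ge2$.
> 3. Let $\varphi_j(v)=\psi_j(v)\,[2-8d(v,a_j)/R]_0^1\,[F(v,A_{j-1})/r-1]_0^1$, omitting the last factor for $j=1$.
> 4. Until $W$ is exhausted, draw $j$ and $\theta\in[0,R]$ uniformly. The unassigned $v\in W$ with $\varphi_j(v)>\theta$ form a cell.

For $j\ge2$, $\psi_j(v)$ is the probability that $a_j$ is the first node of the layer in the component of $v$. Corollary 5 shows that enough of this probability lies near $v$.

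**Theorem 6.** Every reliable set is $\beta$-decomposable, for an absolute constant $\beta$.

## 4 Solving the Embedding Problem

### 4.1 Hardness of the Embedding Problem

Known lower bounds explain the form of our result.

**Proposition 7.**

1. A single tree may need distortion $\Omega(n)$, even when $V$ is reliable.
2. For the metric $-\ln\Pr[u\sim v]$ on an arbitrary uncertain graph, a random tree may need distortion $\Omega(\log n)$.
3. If edges may be correlated, a random tree for $d$ may need distortion $\Omega(\log n)$, however small the failure probabilities are.

*Proof.* (1) On an $n$-cycle with $p\to1$, nodes $i$ edges apart have $d=(1+o(1))(1-p)^2i(n-i)$. This is within a constant factor of a scaled cycle metric, so [22] applies.

(2) When all edges have probability $p\to0$, the ratio $\ln\Pr[u\sim v]/\ln p$ tends to the hop distance. So the lower bound of [2] applies.

(3) Every finite $\ell_1$ metric is a nonnegative combination of cuts. A small multiple of it is realized on a complete graph by failing at most one random cut. Diamond graphs embed into $\ell_1$ with constant distortion, but need distortion $\Omega(\log n)$ for random trees [15]. ∎

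### 4.2 Embedding Algorithms with an Oracle

We use only two properties of $X$. It is $\beta$-decomposable, and it satisfies
$$(y|z)_x\,(y'|z)_x\le8\,d(x,z)\,(y|y')_x\quad\text{for all }x,y,y',z.\tag{4P}$$
Lemma 1 gives (4P) with room to spare. Fix
$$\beta_1=2\beta+4,\qquad \eta=10^{-9}/\beta_1,\qquad\lambda=1/(3200\beta_1).$$
All constants in this subsection and its proofs depend only on $\beta$.

#### 4.2.1 Embedding a Core

Random partitions waste length on nearly straight chains, because they cut them at every scale. We therefore first extract a *core* that follows these chains.

Let $C\subseteq X$ have diameter $R>0$, and fix $o\in C$. Put $h=d(o,\cdot)$, $\omega(x,y)=(o|y)_x$ and $r_0=\eta\lambda R/60$. Call $z\in C$ a *$w$-ancestor* of $y$ if
$$|h(y)-w-h(z)|\le\eta w\quad\text{and}\quad\omega(z,y)\le\eta w.$$
Let $s(y)$ be the least $s\in[0,r_0]$ such that $y$ has a $w$-ancestor for every $w\in(s,r_0]$. Since $C$ is finite, $s(y)>0$.

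Scan $C$ in increasing order of $s$, and keep $y$ if it is at distance at least $s(y)$ from every point kept so far. The resulting core $Y$ satisfies
$$d(x,Y)\le s(x)\quad(x\in C),\qquad d(y,y')\ge\max\{s(y),s(y')\}\quad(y\ne y'\in Y).\tag{1}$$

Put $M=\max\{3/\lambda,4/\eta\}$. Call a step $(x,x')$ *close* if one of its ends is within $M\,d(x,x')$ of $Y$.

**Lemma 8.** There is a constant $\xi\in(0,1]$ with the following property. If a chain in $C$ has endpoints at distance $\ell\ge\lambda R$ and length at most $(1+\xi)\ell$, then its close steps have total length at least $\eta\ell/30$.

**Lemma 9.** There is a random tree over $Y$, rooted at $o$, with depth at most $4R$ and distortion at most a constant $D$.

Lemma 9 is related to the stochastic embeddings of hyperbolic spaces in [10, 20].

#### 4.2.2 A Recursive Algorithm

We split the remaining points into cells that are small compared with their distance to the core, as in [21], and recurse. Each recursive call certifies a *slack*, which is a part of the budget $L\,d(u,v)$ that it has not used. We separate a pair with probability proportional to this slack.

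A bent chain has spare length, and hence spare slack. A straight chain gains slack from the core. This accounting is inspired by the slack structures of [15] and by Jones's multiscale analysis of curves [17].

> **Algorithm 2: Embed$(C)$**
>
> 1. Compute the core $Y$ and sample its tree.
> 2. Average the slacks of the smaller instances to obtain pair weights $\bar\sigma$.
> 3. Partition $C$ into cells of diameter at most $d(\cdot,Y)/(2M)$, cutting according to $\bar\sigma$.
> 4. Embed each cell recursively and attach it to a nearby core point.

The details are in Appendix B.5.

**Theorem 10.** Every finite $\beta$-decomposable metric space $X$ satisfying (4P) has a random rooted tree with distortion $L(\beta)$ and depth at most $8\operatorname{diam}X$.

A *connectivity oracle* returns $F(v,A)$ for a node $v$ and a set $A$. We count arithmetic operations at unit cost. Lemma 1 and Theorems 6 and 10 give our main result; the running time is checked in Appendix B.5.

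**Theorem 11.** Every reliable set $X$ in an uncertain graph embeds into a random tree with distortion $O(1)$. With a connectivity oracle, the tree can be sampled in expected time polynomial in $|X|$ and the logarithm of the aspect ratio of $X$.

**Theorem 12.** Let $G$ be any uncertain graph with $n\ge16$ nodes, and put $\theta=\delta_n/\ln n$. There is a random uncertain tree $H$ on $V$ whose failure probabilities satisfy, for all $u,v$,
$$d_H(u,v)\ge\min\{d(u,v),\theta\}\ \text{ always},\qquad\mathbb E\,d_H(u,v)=O(\min\{d(u,v),\theta\}).$$
If $V$ is reliable, both statements hold without truncation.

*Proof.* Every $n$-point metric is $O(\log n)$-decomposable [2]. Use this at scale $\delta_n$ to obtain reliable cells, and refine them at scale $\theta$ by Theorem 6. A pair is separated with probability $O(d(u,v)/\theta)$.

Apply Theorem 10 to each cell, and join the roots to a new node by edges of length $\theta/2$. Then $\min\{d,\theta\}\le d_T\le17\theta$ and $\mathbb E\,d_T=O(d)$. By [14], there is a tree $T'$ on $V$ with $d_T\le d_{T'}\le8d_T$.

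Give an edge of length $x$ the probability $e^{-2x}$. Then $d_H=1-e^{-2d_{T'}}$, which lies between $\min\{d_{T'},1/2\}$ and $2d_{T'}$. If $V$ is reliable, start instead from the tree of Theorem 11. ∎

**Corollary 13.** Let $V$ be reliable, and let $\mathcal A$ be any family of sets of node pairs. Consider minimizing $\sum_{(u,v)\in A}d(u,v)$ over $A\in\mathcal A$. Given a connectivity oracle, a $\rho$-approximation for this problem on tree metrics yields an expected $O(\rho)$-approximation on $G$.

*Proof.* Solve the problem on $T$. The true cost of the output is at most its tree cost, and the expected tree cost of an optimal solution is $O(\mathrm{OPT})$. ∎

This covers the $k$-median loss $1-\mathit{KM}$ of [16] under arbitrary side constraints, as well as the total failure probability within clusters.

### 4.3 Embedding Algorithms without an Oracle

**Theorem 14.** Let $X$ be reliable, and suppose that a lower bound $\mu>0$ on its nonzero distances is given. For any $\gamma\in(0,1)$, draw $\operatorname{poly}(|X|,1/\mu,\log(1/\gamma))$ random samples of $G$. With probability at least $1-\gamma$, these suffice to sample a weighted tree with $d\le d_T$ and $\mathbb E\,d_T=O(d)$ on $X$, in expected time polynomial in the same parameters and the size of $G$.

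## 5 Conclusion

Small failure probabilities in a graph with independent edges are, up to a constant factor, an average of dominating tree metrics. The reliability assumption enters only through Corollary 5, where it absorbs the error of Theorem 4. The dependence on $N$ comes from the factor $\ln|Z|$ in that error. Removing this factor, and deciding whether the untruncated metric always has constant distortion, remain open.

## Appendix A: Missing Lemmas

The first lemma is the rounding principle of Kleinberg and Tardos [18]. The second is a standard Whitney-type construction; compare [21].

**Lemma 15.** Suppose that independent, identically distributed rounds each produce a family of disjoint sets, and that each point is assigned to the first set containing it. For $x\in S$,
$$\Pr[S\text{ is split}]\le\frac{\Pr[\text{a set of the round meets }S\text{ without containing it}]}{\Pr[\text{the round covers }x]}.$$

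*Proof.* Condition on the first round that meets $S$. ∎

**Lemma 16.** Let $C$ be $\beta$-decomposable and let $\tau:C\to[0,\infty)$ be 1-Lipschitz. There is a random partition with $\operatorname{diam}P(x)\le\tau(x)$ for all $x$, and with $\Pr[B(x,\rho)\not\subseteq P(x)]\le\beta_1\rho/\tau(x)$ whenever $\tau(x)>0$.

*Proof.* Zeros of $\tau$ become singletons. Draw $\theta\in[0,1)$ uniformly, and group the other points by $j=\lfloor\log_2\tau+\theta\rfloor$. Apply (PAD) to group $j$ with $\Delta=2^{j-\theta}$, which lies in $(\tau(x)/2,\tau(x)]$ for every member $x$.

For $\rho\le\tau(x)/2$, the two stages split the ball with probabilities at most $4\rho/\tau(x)$ and $2\beta\rho/\tau(x)$. For larger $\rho$, the bound is trivial. ∎

## Appendix B: Missing Proofs

### B.1 Proof of Theorem 2

Contract each $Z_i$ to a node $z_i$, allowing parallel edges and deleting loops. For nonempty $S\subseteq Z$, let $\mathcal D_S$ be the event $S\not\sim(Z\setminus S)+u$, and let $F_S$ be its probability. We must prove
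$$\prod_iF_{Z-z_i}\le F_Z^{m-2}\prod_iF_{z_i}.\tag{2}$$

*Superadditivity.* For $v\notin Z+u$, put $\phi(S)=\Pr[v\sim S\mid\mathcal D_S]$. We first recall an observation of Kozma and Nitzan [19]:
$$\phi(S\cup S')\ge\phi(S)+\phi(S')\quad\text{for disjoint }S,S'.\tag{3}$$
Let $\mathcal D=\mathcal D_S\cap\mathcal D_{S'}$ and $O=(Z+u)\setminus(S\cup S')$. Given $\mathcal D_S$, the event $\mathcal D$ says that $S'\not\sim O$, which is decreasing in $K_{S'\cup O}$. Fact A gives $\phi(S)\le\Pr[v\sim S\mid\mathcal D]$, and likewise for $S'$. The two upper bounds sum to $\Pr[v\sim S\cup S'\mid\mathcal D]$. Given $\mathcal D_{S\cup S'}$, the event $\mathcal D$ is decreasing in $K_{S\cup S'}$. So Fact A bounds this sum by $\phi(S\cup S')$, proving (3).

*Induction.* We prove (2) by induction on the number of edges. If $u$ is isolated, equality holds. Otherwise take an edge $e=uv$. If $v\in Z$, deleting $e$ divides both sides by $(1-p(e))^{m-1}$, and we are done.

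Suppose that $v\notin Z$. Let $g(p)$ be the logarithm of the ratio of the right side of (2) to the left side, when $e$ has probability $p$. By induction, $g(0)\ge0$. If (2) fails, there is therefore a $p<1$ with $g(p)<0$ and $g'(p)<0$. Work at this value of $p$.

Raising $p$ amounts to adding a parallel edge of some probability $s$. This multiplies each $F_S$ by $1-s\phi(S)$. Put
$$q_i=\phi(z_i),\qquad q_0=1-\sum_{i\ge1}q_i,\qquad x_i=1-\phi(Z-z_i),\qquad y=1-\phi(Z)>0.$$
The case $s=1$ contracts $e$, and there (2) holds by induction. Since $g(p)<0$, we reach a contradiction if we show
$$\prod_ix_i>y^{m-2}\prod_i(1-q_i).\tag{4}$$
All products run over $1\le i\le m$.

By (3), $x_i=y+q_i+t_i$ with $0\le t_i\le q_0-y$. The condition $g'(p)<0$ reads
$$\sum_i\phi(Z-z_i)<(m-2)\phi(Z)+\sum_{i\ge1}q_i,$$
which is equivalent to $\sum_it_i>2(q_0-y)$. In particular, $q_0>y$. Put $\theta_i=t_i/(q_0-y)$. Concavity of the logarithm gives
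$$x_i\ge(y+q_i)^{1-\theta_i}(q_0+q_i)^{\theta_i}\ge(y/q_0)^{1-\theta_i}(q_0+q_i).$$
Since $\sum_i\theta_i>2$, we obtain $\prod_ix_i>(y/q_0)^{m-2}\prod_i(q_0+q_i)$.

Finally, let $f(a)=(q_0+a)/(q_0(1-a))$. For $a,b\ge0$ with $a+b\le1-q_0$, the inequality $f(a)f(b)\ge f(a+b)$ reduces to
$$ab\,(1-a-b)\ge ab\,q_0(q_0+a+b).$$
This holds because $1-a-b\ge q_0$ and $q_0+a+b\le1$. Hence $\prod_if(q_i)\ge f(1-q_0)=q_0^{-2}$. Equivalently, $\prod_i(q_0+q_i)\ge q_0^{m-2}\prod_i(1-q_i)$, which gives (4). ∎

### B.2 Proof of Theorem 6

The support of $\varphi_j$ lies in $B(a_j,R/4)$, so the cells of Halve have diameter at most $R/2$. We show that a ball $B(v,\rho)$ is split with probability $O(\rho/R)$. We may assume $\rho\le r/10$. The layers split the ball with probability at most $64\rho/R$, so suppose that it lies in one layer $W$. We use only that $d(o,\cdot)$ varies by at most $R/16$ on $W$.

*Coverage.* We claim that $\sum_j\varphi_j(v)\ge2r$. Let $Z=\{a\in W:d(v,a)>R/8\}$. If $a_1\notin Z$, then $\varphi_1(v)=R$.

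Otherwise, every $a\in Z$ has $(o|a)_v\ge R/32$, so Corollary 5 gives $F(v,Z)\ge4r$. When $v\not\sim Z$, the first node of $W$ in $C_v$ lies outside $Z$. Thus $\sum_{a_j\notin Z}\psi_j(v)\ge4r$. The indices with $F(v,A_{j-1})<2r$ contribute less than $2r$, by telescoping. For the other indices with $a_j\notin Z$, we have $\varphi_j(v)=\psi_j(v)$. The claim follows.

*Oscillation.* For $j\ge2$ and $x\notin A_{j-1}$, Fact A gives
$$\psi_j(x')\ge\Pr[x\sim a_j,\ x\sim x',\ x\not\sim A_{j-1}]\ge\psi_j(x)\Big(1-\frac{d(x,x')}{F(x,A_{j-1})}\Big).$$
The function $F(\cdot,A_{j-1})$ is 1-Lipschitz. If $\varphi_j$ is nonzero somewhere on the ball, then $F(\cdot,A_{j-1})\ge r/2$ throughout the ball. Hence $|\psi_j(x)-\psi_j(v)|\le3(\rho/r)\psi_j(v)$ there, which is also trivially true for $j=1$.

The product of the clipped factors is $(2/r)$-Lipschitz. So $\varphi_j$ oscillates by at most $10(\rho/r)\psi_j(v)$ on the ball. Since $\sum_j\psi_j(v)\le2R$, Lemma 15 bounds the splitting probability by $10\rho R/r^2=O(\rho/R)$.

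Now apply Halve successively with $R=\delta_N,\delta_N/2,\dots$, as long as $R>\Delta$. The splitting probabilities sum to $O(\rho/\Delta)$. ∎

### B.3 Proof of Lemma 8

The function $\omega$ is nonnegative and satisfies
$$d(x,y)=h(y)-h(x)+2\omega(x,y),\qquad\omega(x,z)\le\omega(x,y)+\omega(y,z).\tag{5}$$

A step of length at least $\ell/3$ is close, because $M\ge3/\lambda$. So assume that there is none. Then some point $x$ of the chain is at distance at least $\ell/3$ from both endpoints $a,b$. Since $(a|b)_x\le\xi\ell/2$, (4P) gives
$$\omega(x,a)\,\omega(x,b)\le4\xi\ell R\le4\xi\ell^2/\lambda.$$
By symmetry, assume $\omega(x,b)\le2\ell\sqrt{\xi/\lambda}$.

Write the subchain from $x$ to $b$ as $y_0,\dots,y_m$. Let $p_i$ be its length up to $y_i$, so that $p_m\ge\ell/3$. Put $\ell_i=p_i-p_{i-1}$ and $e_i=\omega(y_{i-1},y_i)$. By (5),
$$\sum_ie_i=\tfrac12\big(p_m-d(x,b)\big)+\omega(x,b)\le3\ell\sqrt{\xi/\lambda}.$$

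Say that step $i$ is *dominated* by step $j<i$ if $\ell_j\ge2\ell_i$ and $p_i-p_j\le2\ell_j/\eta$. Following dominations from any step $i$ leads to an undominated step $j\le i$ with $p_i-p_j\le4\ell_j/\eta$. Hence the undominated steps have total length at least $\eta p_m/5\ge\eta\ell/15$.

Call step $i$ *irregular* if $e_{j+1}+\dots+e_i>\eta(p_i-p_j)/8$ for some $j<i$. The union of these intervals $[p_j,p_i]$ has a subcover of multiplicity at most two. So the irregular steps have total length at most $16\sum_ie_i/\eta$. We choose $\xi$ to make this at most $\eta\ell/60$. The steps with $p_i<r_0$ also have total length at most $\eta\ell/60$.

Thus the steps that are undominated, are not irregular, and have $p_i\ge r_0$ have total length at least $\eta\ell/30$. We show that each such step $i$ is close.

Let $4\ell_i/\eta<w\le r_0$, and choose $j<i$ with $p_{j-1}\le p_i-w\le p_j$. Then $\ell_j\le\eta w/2$, since otherwise step $j$ would dominate step $i$. By regularity and (5),
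$$\omega(y_j,y_i)\le\eta w/8,\qquad w-\eta w\le h(y_i)-h(y_j)\le w.$$
So $y_j$ is a $w$-ancestor of $y_i$. Hence $d(y_i,Y)\le s(y_i)\le4\ell_i/\eta$, by (1). ∎

### B.4 Proof of Lemma 9

If $d(y,y')\le d(x,y)$, then $(y|y')_x\ge d(x,y')/2$. So (4P) gives
$$d(y,y')\le d(x,y)\ \Longrightarrow\ \omega(x,y')\le16\,\omega(x,y).\tag{6}$$
By (5), a $w$-ancestor of $y$ is at distance between $(1-\eta)w$ and $(1+3\eta)w$ from $y$.

*Construction.* A *level* is a dyadic rational $t$. Let $g(t)$ be the largest $2^j$, $j\in\mathbb Z$, of which $t$ is an integer multiple, with $g(0)=\infty$. A *guide* at level $t$ is a point $y\in Y$ whose *age* $A=h(y)-t$ is at least $s(y)$. Define
$$\tau_t(x)=\min_{\text{guides }y}\big\{A/8+\max(0,\,d(x,y)-A)\big\}.$$
This function is positive and 1-Lipschitz. Independently for each level, draw a partition $P_t$ of $C$ from Lemma 16 with the function $\tau_t/2$.

The tree consists of a root labelled $o$ and of states $(x,t)$ labelled $x$. We maintain the invariant $\tau_t(x)\le g(t)/2$.

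For $y\in Y$, take the power of two $W\in[s(y),2s(y))$. Let $t_y$ be the largest multiple of $W$ at which $y$ is a guide. The designated node of $y$ is $(y,t_y)$. The age of $y$ there is at most $\min\{2W,3s(y)\}$, so the invariant holds.

To define the parent of $(x,t)$, let $\tau$ be the minimum of $\tau_t$ on $P_t(x)$. Let $y$ be a guide attaining it, with age $A$. The *step size* $w$ is the smaller of $g(t)$ and the power of two in $[4\tau,8\tau)$. Then
$$2\tau\le w<8\tau,\qquad A\le4w,\qquad d(x,y)\le A+\tfrac34w,\qquad h(x)\ge t-w.\tag{7}$$
If $w>r_0/5$, the parent is the root. Otherwise it is $(x',t-w)$, where $x'$ is an $(A+w)$-ancestor of $y$. Ties are broken so that all choices depend only on the level and the cell.

In the second case $d(x',y)\ge d(x,y)$, so (6) gives
$$\omega(x',x)\le80\eta w,\qquad|h(x')-(t-w)|\le5\eta w.\tag{8}$$
Using the same guide, $\tau_{t-w}(x')\le1.2(\tau+w/8)$. If $w=g(t)$, this is at most $0.75w$, and $g(t-w)\ge2w$. Otherwise it is at most $0.45w$, and $g(t-w)=w$. The invariant is therefore preserved. Also, the next step size is a power of two below $6w$, hence at most $4w$.

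Each use of a guide multiplies its age by at least $5/4$, so every trajectory reaches the root. By (5) and (8), the trajectory of $y$ has length at most $3s(y)+2\Lambda$ when its level has dropped by $\Lambda$. Levels stay above $-r_0$, so the depth is at most $4R$.

*Synchronization.* Given a level $t$ and a power of two $W$, let $t^*$ maximize $g$ on $[t-16W,t-W]$. Then $g(t^*)\ge8W$. We claim that a trajectory at a level in $(t-W,t]$, with step size at most $W$, never steps over $t^*$. This includes the step size computed when it goes to the root.

Suppose that a step of size $w$ from $t'$ passes over $t^*$. Then $g(t^*)<w\le g(t')$, so $t'>t-W$ by maximality. Hence $w\le4W$, contradicting $w>8W$.

*Distortion.* Fix $u\ne v\in Y$, and put $\ell=d(u,v)$. By (1), $|t_u-t_v|\le4\ell$, and both initial step sizes are at most $3\ell$. We follow the two trajectories in phases, stopping if either goes to the root.

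Phase 0 uses $t=\max(t_u,t_v)$ and $W\in[5\ell,10\ell)$. It ends at $t^*$, after a drop $\Lambda_0\le160\ell$. The two labels are then at distance $D_1=O(\ell)$.

Phase $i\ge1$ starts at a common level $t$, with labels $x,\tilde x$ at distance $D_i$. The partition $P_t$ is independent of the past. If $x,\tilde x$ share a cell, they have the same parent, and we stop.

Otherwise, let their step sizes be $w,\tilde w$. Take the least power of two $W\ge2(D_i+w+\tilde w)$, and run to $t^*$. Put $\Lambda_i=t-t^*\le64(D_i+w+\tilde w)$. Quantities left undefined by stopping are zero.

The labels are separated with probability at most $2\beta_1D_i/\tau_t(x)$, and $w+\tilde w\le16\tau_t(x)+8D_i$. Therefore
$$\mathbb E\,\Lambda_i\le3000\beta_1\,\mathbb E\,D_i.$$

Let $z,\tilde z$ be the labels reached at $t^*$. By (8), both $\omega(z,x)$ and $\omega(\tilde z,\tilde x)$ are at most $80\eta\Lambda_i$. By (7) and (8),
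$$d(\tilde z,\tilde x)\ge(1-5\eta)\Lambda_i-\tilde w\ge D_i.$$
So (6) gives $\omega(\tilde z,x)\le1280\eta\Lambda_i$.

Let $z_1$ be whichever of $z,\tilde z$ is farther from $x$, and let $z_2$ be the other. Applying (6) again gives $\omega(z_1,z_2)\le20480\eta\Lambda_i$. Their heights differ by at most $10\eta\Lambda_i$, so $D_{i+1}\le10^5\eta\Lambda_i$.

Thus $\mathbb E\,D_{i+1}\le\frac12\mathbb E\,D_i$, and $\Lambda=\sum_i\Lambda_i$ has expectation $O(\ell)$. The step size at which we stop is at most $4\Lambda$. If the trajectories merge away from the root, then $d_T(u,v)=O(\ell+\Lambda)$. Otherwise $4\Lambda>r_0/5$, and $d_T(u,v)\le8R=O(\Lambda)$. ∎

### B.5 Proof of Theorem 10

Put
$$\alpha=\frac{\xi}{200\beta_1},\qquad\varepsilon=\frac\alpha8,\qquad D'=2D+2,\qquad\kappa=\frac{192\,D'M}{\alpha^2}.$$
Choose $L\ge\max\{20\kappa,\ 120\kappa/\eta,\ 2D'(8M/\alpha+2)\}$.

For every ball $C$ of $X$, of diameter $R$, we construct a random tree over $C$ and a symmetric function $\sigma_C\ge0$ with the following properties.

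- **(I1)** $\mathbb E\,d_T(u,v)\le L\,d(u,v)-\sigma_C(u,v)$.
- **(I2)** Every chain in $C$ from $x$ to $y$ has $\sigma_C$-length at least $\kappa(d(x,y)-\varepsilon R)$.
- **(I3)** The root is labelled by a point of $C$, and the depth is at most $8R$.

Taking $C=X$ proves the theorem. We use induction on $R$, the case $R=0$ being trivial.

*The slack.* Let $Y$ be the core of $C$, and put $\tau(x)=d(x,Y)/(2M)$. This function is $\frac1{32}$-Lipschitz and at most $R/32$. By Lemma 16 and the Chernoff bound, there is a list $\Pi$ of $O(\log|X|)$ partitions of $C$ with $\operatorname{diam}P(x)\le\tau(x)$ and
$$\Pr_{P\in\Pi}\big[B(z,4\alpha\tau(z))\cap C\not\subseteq P(z)\big]\le8\beta_1\alpha\le\tfrac12\quad\text{for all }z.\tag{9}$$
For each cell $Q$, fix $q\in Q$ and put $Q^+=B(q,\operatorname{diam}Q)$. For every $x\in Q$, we have $\operatorname{diam}Q^+\le2\tau(x)\le R/16$. So the induction hypothesis applies to $Q^+$.

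Call $x$ *deep* in $P$ if $B(x,\alpha\tau(x))\cap C\subseteq P(x)$. Call a pair *long* if $d(u,v)>\frac\alpha2\min\{\tau(u),\tau(v)\}$, and *short* otherwise. Define
$$\sigma_P(u,v)=\begin{cases}L\,d(u,v)/2&\text{if the pair is long},\\ \sigma_{Q^+}(u,v)&\text{if it is short and both points are deep in one cell }Q,\\0&\text{otherwise.}\end{cases}$$
Let $\bar\sigma$ be the average of $\sigma_P$ over $\Pi$, and put $\sigma_C=(1-\alpha)\bar\sigma$.

*Proof of (I2).* Take a chain from $x$ to $y$ with no zero-length steps, and put $\ell=d(x,y)$. Cut it greedily into blocks. A block starting at $z$ ends with the first step that is long or that reaches distance at least $\alpha\tau(z)$ from $z$.

- A *long block* ends with a long step. Its *size* is the length of that step, which is at least $\alpha\tau(z)/3$.
- Any other block is *full*. Its size is $\alpha\tau(z)$, and it stays within $2\alpha\tau(z)$ of $z$.

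A final leftover may remain, with endpoints at most $\alpha R/32$ apart.

Given $P$, call a full block *bad* if the event in (9) occurs at its start, and *good* otherwise. All points of a good block are deep in one cell. Let $S_{\rm full},S_{\rm long},S_{\rm bad}$ be the respective total sizes.

By (I2) for $Q^+$, a run of consecutive good blocks from $z$ to $z'$ has $\sigma_P$-length at least
$$\kappa\big(d(z,z')-\tfrac\alpha4\min\{\tau(z),\tau(z')\}\big).\tag{10}$$
Together with (9), this shows that each full block has $\bar\sigma$-length at least $\kappa/4$ times its size. If $S_{\rm full}\ge8\ell$, (I2) follows. So assume $S_{\rm full}<8\ell$, which gives $\mathbb E\,S_{\rm bad}\le64\beta_1\alpha\ell$.

Form a coarser chain from $x$ to $y$. Keep the long steps. Replace each of the following by a single step: a maximal good run, a bad block, the part of a long block before its last step, and the leftover. Let $\ell_P\ge\ell$ be the length of this chain.

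Charge the loss in (10) to the block following the run; the loss is at most that block's size. A final run loses at most $\alpha R/128$. We obtain
$$\sigma_P(\text{chain})\ge\kappa\big(\ell_P-3S_{\rm bad}-5S_{\rm long}-\varepsilon R/2\big)+\tfrac L2S_{\rm long}.$$
Since $L\ge20\kappa$, this gives
$$\sigma_P(\text{chain})\ge\kappa\big(\ell_P-3S_{\rm bad}-\varepsilon R/2\big)+\tfrac L4S_{\rm long}.\tag{11}$$

If $\ell<\lambda R$, average (11) and multiply by $1-\alpha$. The result is at least
$$\kappa(\ell-200\beta_1\alpha\ell-\varepsilon R/2)\ge\kappa(\ell-\varepsilon R).$$

Suppose that $\ell\ge\lambda R$. A replacement step starting at $z$ has length at most $\tau(z)$, so it is not close unless it has length zero. Lemma 8 therefore gives either $\ell_P>(1+\xi)\ell$ or $S_{\rm long}\ge\eta\ell/30$. In both cases, (11) is at least
$$\kappa\big((1+\xi)\ell-3S_{\rm bad}-\varepsilon R/2\big).$$
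Since $(1-\alpha)(1+\xi-192\beta_1\alpha)\ge1$, (I2) follows.

*The tree.* Let $\operatorname{dist}_{\bar\sigma}$ be the shortest-chain pseudometric of $\bar\sigma$ on $C$. For a cell $Q$, put $\tau_Q=\min_Q\tau$ and
$$\varphi_Q(x)=\min\Big\{1,\ \frac{4\operatorname{dist}_{\bar\sigma}(x,C\setminus Q)}{\kappa\alpha\tau_Q}\Big\}.$$
If $\tau_Q=0$, then $Q$ is a singleton and we use its indicator.

A chain leaving $Q$ from a deep point $x$ begins with a full or long block. Its $\bar\sigma$-length is thus at least $\kappa\alpha\tau(x)/4$, and so $\varphi_Q(x)=1$.

In each round, draw $P\in\Pi$ and $\theta\in[0,1)$ uniformly, and produce the sets $\{\varphi_Q>\theta\}$ for $Q\in P$. Assign points as in Lemma 15. For each resulting part, sample an independent tree over its ball $Q^+$, and use that tree's designated nodes for the points of the part. Attach its root to the core point nearest to $q$, in an independent tree from Lemma 9.

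Each $u$ is then within tree distance $2d(u,Y)$ of its attachment point in the core. The depth is at most $6R$, which gives (I3). Moreover, conditioned on the parts,
$$\mathbb E\,d_T(u,v)\le D'\big(d(u,Y)+d(v,Y)+d(u,v)\big).\tag{12}$$

*Proof of (I1).* For a long pair, (12) is at most $L\,d(u,v)/2$, as required.

Consider a short pair $u\ne v$. In any $P$, at most two cells contain $u$ or $v$, and each has $\tau_Q\ge\tau(u)/2$. A round covers $u$ with probability at least $1/2$. By Lemma 15, the pair is separated with probability at most $32\bar\sigma(u,v)/(\kappa\alpha\tau(u))$. The bound (12) is at most $6D'M\tau(u)$. So separation contributes at most $\alpha\bar\sigma(u,v)$ to the expected distance.

If the pair stays together in a part of $Q$, its expected distance is at most $L\,d(u,v)-\sigma_{Q^+}(u,v)$. This happens in the first round whenever both points are deep in the partition drawn. The expected saving is therefore at least $\bar\sigma(u,v)$, and (I1) follows. ∎

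*Running time in Theorem 11.* There are at most $|X|^2$ balls. We compute their cores, lists $\Pi$ and slacks in increasing order of diameter, redrawing a list if (9) fails. The value $s(y)$ is computable because each $z$ is a $w$-ancestor of $y$ for an explicit interval of $w$.

Halve and the rounds above finish in polynomial expected time. A trajectory in B.4 uses each guide a number of times logarithmic in the aspect ratio. When sampling, we recurse only on parts containing a point that must be placed. Each point then takes part in at most $|X|^2$ calls.

### B.6 Proof of Theorem 14

Let $N'=|X|$ and $\zeta=c\mu/N'$, for a small constant $c$. By Hoeffding's inequality and the union bound, $O((N'+\log(1/\gamma))/\zeta^2)$ samples estimate every $F(v,A)$ with $A+v\subseteq X$ to within $\zeta$, with probability at least $1-\gamma$. Assume this event.

*Partitions.* Only scales $R\ge\mu$ and radii $\rho\ge\mu$ matter. Layers of estimated width $R/32$ have true width at most $R/16$, as B.2 requires.

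The estimated functions $\hat\varphi_j$ are within some $\zeta'=O(\zeta)$ of $\varphi_j$. Use $\max\{0,\hat\varphi_j-\zeta'\}$, which lies between $\varphi_j-2\zeta'$ and $\varphi_j$. Supports do not grow. The coverage and oscillation sums change by at most $2N'\zeta'\le\min\{r,\rho\}$. So (PAD) holds with a constant $\beta$.

*The metric.* For $u\ne v$, put $d'(u,v)=\hat d(u,v)+10\zeta$. Then $d\le d'\le2d$, so these partitions also serve $d'$ with parameter $2\beta$.

For $x\notin\{y,z\}$, passing from $d$ to $d'$ raises $(y|z)_x$ by between $3\zeta$ and $11\zeta$. In particular, $d'$ is a metric. If $x\in\{y,y',z\}$, the left side of (4P) vanishes. Otherwise, by Lemma 1, its value for $d'$ is at most
$$2d(x,z)(y|y')_x+22\zeta\,d(x,z)+121\zeta^2\le8\big(d(x,z)+9\zeta\big)\big((y|y')_x+3\zeta\big).$$
Thus $d'$ satisfies (4P), and we run Embed on $d'$. ∎
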